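# How Long Should a Mini-Batch Be Kept? Exact Holding Times for Hamiltonian Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian stochastic differential equation (SDE) that runs on one mini-batch at a time is biased even when it is integrated perfectly. Franzese et al. (2021) describe this as a bottleneck of order $\eta^2$ in the step size. We ask whether the bias can be removed by changing only how long each batch is kept, and we show that it can. If the current batch is dropped at a rate equal to a common baseline minus the time derivative of its potential, the posterior is exactly invariant. This holds even without friction and injected noise, and no other rule of this kind works for all datasets. With friction, every linear estimator has a stationary variance within a factor $1+\eta\sigma^2/C$ of its full-batch value. Here $1/\eta$ is a lower bound on the rate, $\sigma^2$ bounds the top eigenvalue of the gradient noise covariance, and $C$ is the friction. The factor is sharp and requires no convexity. Finally, a discrete version turns an integrator of any order $p$ into a mini-batch sampler with ergodic error $O(\eta^p)$.

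## 1 INTRODUCTION

Stochastic gradient Hamiltonian Monte Carlo replaces the gradient of the negative log-posterior by a mini-batch estimate (T. Chen et al., 2014). The replacement changes the stationary distribution, and it has been argued that subsampling and Hamiltonian dynamics are incompatible (Betancourt, 2015).

Franzese et al. (2021) study the effect by treating each batch as an SDE of its own, and the sampler as a composition of these SDEs. For shuffled batches and an integrator of order $p$, they bound the ergodic error by $O(\eta^{\min(p,2)})$. They also give a Gaussian example in which a perfect integrator remains biased. They conclude that the order $p$ announced by C. Chen et al. (2015) is out of reach.

Later integrators that use one batch per step also stop at order two. This is the case for symmetric sweeps (Paulin et al., 2025), for adaptive friction with constant noise covariance (Sekkat and Stoltz, 2023), and for covariance correction in the overdamped setting (Ye et al., 2026).

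In all these schemes, the time spent on a batch is fixed in advance. We keep the mini-batch SDEs as they are, draw the batches independently, and ask what can be achieved through the *holding times* alone.

Our first contribution (Section 3) is a holding rule that makes the posterior exactly invariant, together with a converse. Our second (Section 4) is a sharp two-sided comparison between the resulting process and the full-batch SDE, valid for all observables and all time horizons. Our third (Section 5) is a discrete scheme of arbitrary order, which needs no covariance estimate and no pass over the dataset.

Exact subsampling is known for other dynamics. The bouncy particle and zig-zag samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019) and their relatives (Vanetti et al., 2017; Monmarché et al., 2020) make the velocity jump at rates built from $r\cdot\nabla V$. We use the same quantity, but our velocity is continuous and only the batch index jumps. Bias can also be removed by multilevel estimators (Chada et al., 2023), or made very small by rejection sampling (F. Chen et al., 2026). For reversible Metropolis–Hastings chains, Zhang et al. (2020) compare mini-batch and full-batch spectral gaps. We know of no earlier comparison like that of Section 4 for Hamiltonian dynamics.

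Two further constructions are close to ours. State-dependent switching between potentials has been used to sample *mixtures* (Tretyakov, 2025; Sharma, 2026), whereas a posterior is a product. The idea of correcting a non-invariant dynamics through a state-dependent killing rate underlies the Restore process (Wang et al., 2021), which regenerates the state itself.

## 2 MINI-BATCH HAMILTONIAN SDES

Let $U=\sum_{i=1}^K U_i$ be the negative log-posterior on $\mathbb R^d$, split into $K$ batches, and let $V_i=KU_i$. We take unit mass and write $z=(\theta,r)$. The target is
$$\rho(dz)\propto e^{-H(z)}dz,\qquad H=U(\theta)+|r|^2/2 .$$

**Assumption 1.** The $V_i$ are smooth, their derivatives of order at least two are bounded, and $e^{-U}$ is integrable.

This assumption is in force throughout. When the batch $I_t$ is in use, the state follows
$$d\theta_t=r_t\,dt,\qquad dr_t=-\nabla V_{I_t}(\theta_t)\,dt-Cr_t\,dt+\sqrt{2C}\,dB_t, \tag{1}$$
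where $C\ge0$ and $B$ is a Brownian motion. The generator for batch $i$ is $\mathcal H_i+\mathcal D$, with
$$\mathcal H_i=r\cdot\nabla_\theta-\nabla V_i\cdot\nabla_r,\qquad \mathcal D=C(\Delta_r-r\cdot\nabla_r).$$
The full-batch generator $\mathcal L=\mathcal H+\mathcal D$ has $U$ in place of $V_i$. The gradient noise and its covariance are
$$f_i=\nabla V_i-\nabla U,\qquad \Sigma(\theta)=\frac1K\sum_i f_if_i^\top .$$
For a function $v(z,i)$, we write $\bar v(z)$ for its average over $i$, and $\tilde v=v-\bar v$. We write $\mu$ for the product of $\rho$ and the uniform law on batches.

**Definition 1.** A *holding rule* is a family of continuous rates $h_i(z)\ge0$. The process follows (1), and at rate $h_{I_t}(z_t)$ it replaces $I_t$ by a fresh uniform draw.

The pair $(z_t,I_t)$ is then a Markov process with generator
$$\mathcal Gv=(\mathcal H_i+\mathcal D)v-h_i\tilde v .$$

## 3 HOLDING TIMES THAT REMOVE THE MINI-BATCH ERROR

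**Definition 2.** A holding rule is *balanced* if, for a function $\lambda$ common to all batches,
$$h_i(z)=\lambda(z)-r\cdot\nabla V_i(\theta).$$
Equivalently, $h_i=\bar h-r\cdot f_i$.

For a concrete choice, let $V_0$ be any smooth reference potential, such as that of the prior. Let $\Lambda(z)$ be a continuous upper bound on $\max_i r\cdot\nabla(V_i-V_0)$, and set
$$h_i=\eta^{-1}+\Lambda(z)-r\cdot\nabla(V_i-V_0)\ \ge\ \eta^{-1}. \tag{2}$$
If each $V_i-V_0$ is $G$-Lipschitz, one can take $\Lambda=G|r|$. For $V_0=0$, a multiple of $|r|(1+|\theta|)$ always works.

The last term of (2) is a time derivative along (1), so the rule is simple to describe. Draw a batch $i$ and a standard exponential variable $\xi$, and run that batch until
$$\frac t\eta+\int_0^t\Lambda(z_s)\,ds-\big[(V_i-V_0)(\theta_t)-(V_i-V_0)(\theta_0)\big]=\xi .$$
No other batch is evaluated.

**Theorem 1.** *For every balanced rule and every $C\ge0$, the measure $\mu$ is invariant. Suppose also that $\bar h>0$, and that either $C>0$ or $\Sigma(\theta)$ is invertible for almost every $\theta$. Then $\mu$ is ergodic. In particular, for $\phi\in L^1(\rho)$ and $\mu$-almost every initial state,*
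$$\frac1T\int_0^T\phi(z_t)\,dt\to\rho(\phi)\quad\text{almost surely.}$$

The proof is in Appendices A.1 and A.2. Informally, a batch that slows the particle is kept a little longer than one that speeds it up. This selection removes the energy that the gradient noise brings in. When $C=0$, the sampler is a concatenation of deterministic mini-batch Hamiltonian trajectories, with no momentum refreshment at all.

For the converse we allow any way of choosing batches. A *stationary schedule* is a stationary adapted solution $(z_t,I_t)$ of (1), where $I$ is right-continuous and has a finite mean number of changes per unit time. Let $N_{ij}(dz)$ be the mean number of changes from $i$ to $j$, per unit time, that occur while the state is in $dz$.

**Theorem 2.** *Let $K=2$ and $\nabla V_1\ne\nabla V_2$ almost everywhere. If a stationary schedule has $z_t\sim\rho$, then $(z_t,I_t)\sim\mu$ and*
$$N_{21}-N_{12}=\tfrac14\,r\cdot\nabla(V_1-V_2)\,\rho .$$
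*Consequently, a holding rule has an invariant law with marginal $\rho$ if and only if it is balanced. The smallest mean rate of batch changes among exact schedules is $\frac14\rho(|r\cdot\nabla(V_1-V_2)|)$.*

See Appendix A.3 for the proof. Suppose that a recipe assigns a rate $h_V$ to each potential $V$ in a family whose gradients differ pairwise almost everywhere. By Theorems 1 and 2, it is exact for all datasets formed from this family if and only if $h_V+r\cdot\nabla V$ does not depend on $V$.

## 4 COMPARISON WITH THE FULL-BATCH DYNAMICS

Exactness would be of little use if the process explored the posterior slowly. In this section $C>0$, the rule is balanced, and $\kappa>0$ is a constant such that
$$\|\Sigma(\theta)\|_{\rm op}\le\kappa\,C\,h_i(z)\quad\text{for all }z,i. \tag{3}$$
For rule (2) with $\|\Sigma\|_{\rm op}\le\sigma^2$, one can take $\kappa=\eta\sigma^2/C$. If $\Sigma$ is unbounded, (3) is obtained by adding a multiple of $1+|\theta|^2$ to $\lambda$.

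**Theorem 3.** *Let $z_t$ be the mini-batch process started from $\mu$, and $z_t^\circ$ the full-batch process started from $\rho$. For all times $t_1,\dots,t_n$ and all $\phi_1,\dots,\phi_n\in L^2(\rho)$,*
$$\frac1{1+\kappa}\operatorname{Var}\sum_k\phi_k(z^\circ_{t_k})\ \le\ \operatorname{Var}\sum_k\phi_k(z_{t_k})\ \le\ (1+\kappa)\operatorname{Var}\sum_k\phi_k(z^\circ_{t_k}).$$
*For every $\kappa$, neither constant can be improved.*

The inequalities are proved in Appendix B.1, and their sharpness in Appendix D. The dimension and the number of batches enter only through (3). No mixing assumption is made, so the statement covers multimodal posteriors. With $\eta=C/\sigma^2$, every stationary ergodic average keeps at least half of its full-batch effective sample size.

*Remark.* In the toy example of Franzese et al. (2021), the constant rate $h_i=1/\eta$ inflates the *posterior* variance by a factor close to $1+\kappa$ for small $\eta$ (Appendix D). Balancing moves this factor into the Monte Carlo variance, where a longer run makes up for it.

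Convergence to equilibrium is inherited as well. Let $\|\cdot\|_0$ be the operator norm on mean-zero functions in $L^2$.

**Theorem 4.** *Assume (3) and $h_i\ge1/\eta$. If $T_0=\int_0^\infty\|e^{t\mathcal L}\|_0\,dt$ is finite, then*
$$\|e^{t\mathcal G}\|_0\le e^{\pi/2-t/T},\qquad T=(2+\kappa)T_0+\eta .$$

The proof is in Appendix B.2. For example, let $U$ be $m$-strongly convex and $C=\sqrt m$. Then $T_0=O(m^{-1/2})$ with a universal constant (Cao et al., 2023). Rule (2) with $\eta^{-1}=\sqrt m+\sigma^2/\sqrt m$ keeps this accelerated rate. In stationarity it draws $O(1+\sigma^2/m+\rho(\Lambda)/\sqrt m)$ batches per relaxation time. This is a count of batches under exact integration, not of gradient evaluations.

## 5 A LIE–TROTTER SCHEME WITHOUT THE BOTTLENECK

We now combine the rule with partial momentum refreshment, as in Abdulle et al. (2015) and Franzese et al. (2021). The bound $\Lambda$ is no longer needed.

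Let $\psi_i(z;t)$ be a deterministic integrator of order $p$ for $\mathcal H_i$, and let $\eta\le1/4$. Write $[x]$ for the projection of $x$ onto $[-\sqrt\eta,\sqrt\eta]$. One iteration consists of three steps.

1. Set $r\leftarrow e^{-C\eta}r+\sqrt{1-e^{-2C\eta}}\,\zeta$, with $\zeta\sim\mathcal N(0,I)$.
2. With probability $\frac12-[\eta\,r\cdot\nabla V_i(\theta)]$, draw a fresh batch $i$. Otherwise keep the current one.
3. Set $z\leftarrow\psi_i(z;\tau)$, with $\tau=\min(\eta\xi,1)$ and $\xi$ standard exponential.

Apart from the two truncations, steps 2 and 3 simulate the balanced rate $1/(2\eta)-r\cdot\nabla V_i$ by thinning a Poisson clock. An iteration costs one integrator step and at most one further batch gradient.

Appendix C.1 states two standard assumptions: dissipativity of $U$, and growth bounds on $\psi_i$. The latter hold for leapfrog and for explicit Runge–Kutta methods of every order.

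**Theorem 5.** *Let $C>0$ and let Assumptions 1–3 hold. Let $\phi$ be smooth, with all derivatives of polynomial growth, and put $\hat\phi_n=\frac1n\sum_{k<n}\phi(z_k)$. For every initial state there are $\eta_0,c>0$ such that, for $\eta\le\eta_0$ and $n\ge1/\eta$,*
$$|\mathbb E\hat\phi_n-\rho(\phi)|\le c\Big(\eta^p+\frac1{n\eta}\Big),\qquad \mathbb E\big(\hat\phi_n-\rho(\phi)\big)^2\le c\Big(\eta^{2p}+\frac1{n\eta}\Big).$$
*The same holds for batches drawn from an arbitrary distribution with $\mathbb EV_i=U$, provided $\nabla V_i(0)$ and the constants in Assumptions 1 and 3 are bounded uniformly in $i$.*

The proof is in Appendix C. The last statement allows infinitely many batches, so the order does not come from eventually visiting the whole dataset.

A mean square error $\varepsilon^2$ costs $O(\varepsilon^{-2-1/p})$ batch gradients. The second-order method of Ye et al. (2026) needs $O(\varepsilon^{-5/2})$, under weaker regularity of the noise. Our constant $c$ is not explicit, and it depends on $p$ and on the size of the noise.

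## 6 CONCLUSIONS

The second-order bottleneck is not intrinsic to compositions of mini-batch dynamics. Balanced holding times remove the bias, and they are the only rates that do so for all datasets. Their statistical cost is at most a factor $1+\kappa$ in variance. After discretization, the sampler has the order of its integrator.

Our results are theoretical. Explicit constants for the discrete scheme, convergence rates at zero friction, and performance on neural networks remain to be studied.

## A DERIVATIONS FOR SECTION 3

A *test function* is smooth and compactly supported in $z$. For possibly complex functions we use the real inner product $\langle a,b\rangle=\operatorname{Re}\int a\,b^*\,d\mu$, with norm $\|\cdot\|$.

We have $\rho(\mathcal Lu)=0$ and $\mathcal H_i=\mathcal H-f_i\cdot\nabla_r$. Gaussian integration by parts in $r$ therefore gives, for a test function $u$,
$$\rho\big((\mathcal H_i+\mathcal D)u\big)=-\rho\big((r\cdot f_i)\,u\big). \tag{4}$$

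### A.1 Invariance and a core

**Lemma 1.** *For a balanced rule, $\mu$ is invariant. Test functions form a core for the generator of the process in $L^2(\mu)$.*

*Proof.* By Gronwall's inequality, $\sup_{t\le T}|z_t|$ is bounded in terms of $z_0$ and $\sup_{t\le T}|B_t|$, whatever batches are used. The rates are locally bounded, so the process does not explode.

The martingale problem for $\mathcal G$ on test functions is well posed. For $h=0$ this follows from the Lipschitz drift. It extends to bounded $h$ by perturbation, and to general $h$ by localization (Ethier and Kurtz, 1986, Sections 4.10 and 4.6).

For a test function $v$, balance gives
$$\mu(h_i\tilde v)=\mu\big((h_i-\bar h)v\big)=-\mu\big((r\cdot f_i)v\big).$$
With (4), this yields $\mu(\mathcal Gv)=0$. The operator satisfies the positive maximum principle on a dense subalgebra of $C_0$. Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17) then provides a stationary solution of the martingale problem with marginal $\mu$. Hence $\mu$ is invariant. The process thus defines a strongly continuous contraction semigroup on $L^2(\mu)$, whose generator extends $\mathcal G$.

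For the core property, it suffices to show that a real $g\in L^2(\mu)$ orthogonal to every $(1-\mathcal G)v$ vanishes. Such a $g$ solves $g=\mathcal G^\dagger g$ in distributions. By (4) and balance, the formal adjoint is
$$\mathcal G^\dagger v=(-\mathcal H_i+\mathcal D)v+\frac1K\sum_jh_j\big(v(z,j)-v(z,i)\big).$$
This is a Markov generator, so $\mathcal G^\dagger(v^2)\ge2v\,\mathcal G^\dagger v$ for smooth $v$.

Let $g_\epsilon$ be a mollification of $g$ in $z$. Mollification commutes with $\Delta_r$. Its commutators with the other terms tend to zero in $L^2_{\rm loc}$, by Friedrichs' lemma. Thus $\mathcal G^\dagger g_\epsilon\to g$ in $L^2_{\rm loc}$. For a test function $\chi(z)\ge0$,
$$\mu(g_\epsilon^2\,\mathcal G\chi)=\mu\big(\chi\,\mathcal G^\dagger(g_\epsilon^2)\big)\ge2\mu(\chi\,g_\epsilon\,\mathcal G^\dagger g_\epsilon).$$
In the limit, $\mu(g^2\mathcal G\chi)\ge2\mu(\chi g^2)$.

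Apply this to $\chi_n(z)=\chi(z/n)$, where $\chi=1$ near the origin. The jump term vanishes on $\chi_n$, and the drift grows at most linearly. So $\mathcal G\chi_n$ is uniformly bounded and tends to zero pointwise. Dominated convergence gives $g=0$. ∎

The case $K=1$ shows that test functions are also a core for $\mathcal L$.

### A.2 Proof of Theorem 1

Only ergodicity remains. For a test function $w$,
$$\mathcal G|w|^2-2\operatorname{Re}(w^*\mathcal Gw)=2C|\nabla_rw|^2+h_i\big(|\tilde w|^2+\overline{|\tilde w|^2}\big).$$
Integrating against $\mu$ gives
$$\langle-\mathcal Gw,w\rangle=C\|\nabla_rw\|^2+\Gamma(w),\qquad \Gamma(w)=\int\frac{h_i+\bar h}2\,|\tilde w|^2\,d\mu. \tag{5}$$
By Lemma 1, (5) extends to the domain of $\mathcal G$. The gradient term is absent when $C=0$.

Let $\mathcal Gw=0$. We must show that $w$ is constant. By (5) and $\bar h>0$, we have $\tilde w=0$. Thus $w=w(z)$, and $(\mathcal H_i+\mathcal D)w=0$ in distributions for each $i$.

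If $C>0$, (5) gives $\nabla_rw=0$. If $C=0$, subtracting the average equation gives $f_i\cdot\nabla_rw=0$ for each $i$. Then $\Sigma\nabla_rw=0$, so $\nabla_rw=0$ on the open set of full measure where $\Sigma$ is invertible.

In both cases $w$ is almost everywhere a function of $\theta$. The equation becomes $r\cdot\nabla_\theta w=0$ on $\mathbb R^{2d}$, so $w$ is constant. The last claim is Birkhoff's theorem. ∎

### A.3 Proof of Theorem 2

For a test function $v$, Itô's formula and stationarity give
$$\mathbb E\big[(\mathcal H_{I_0}+\mathcal D)v(z_0,I_0)\big]+\int\big(v(z,1)-v(z,2)\big)\,d(N_{21}-N_{12})=0. \tag{6}$$
Write $\mathbb P(I_0=1\mid z_0=z)=(1+\beta(z))/2$, and note that $f_2=-f_1=\frac12\nabla(V_2-V_1)$. Taking $v=u(z)$ in (6) gives
$$\rho(\beta\,f_1\cdot\nabla_ru)=0 .$$
Apply this to the test functions $u_s(\theta,r)=u(\theta,r+sf_1(\theta))$. It shows that $\rho(\beta u_s)$ does not depend on $s$. As $s\to\infty$, $u_s\to0$ wherever $f_1\ne0$, and hence almost everywhere. So $\rho(\beta u)=0$ for every $u$. Therefore $\beta=0$ and $(z_0,I_0)\sim\mu$.

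Now take $v(z,1)=u(z)$ and $v(z,2)=0$. By (4) and (6), $N_{21}-N_{12}=\frac12(r\cdot f_1)\rho$, which is the stated identity.

For a holding rule, $N_{12}=\frac14h_1\rho$ and $N_{21}=\frac14h_2\rho$. The identity becomes $h_2-h_1=r\cdot\nabla(V_1-V_2)$, which is balance. The other implication is Theorem 1.

Finally, $N_{12}+N_{21}\ge|N_{21}-N_{12}|$. The balanced rule $h_i=|r\cdot f_1|-r\cdot f_i$ attains equality. ∎

## B DERIVATIONS FOR SECTION 4

We eliminate the batch index from the resolvent equation. Eliminations of this type appear in Landim et al. (2004) and Bernard et al. (2022). The imaginary unit is written $\imath$.

Given $w(z,i)$, define $J=\frac1K\sum_if_i\,\tilde w(\cdot,i)$. By Cauchy–Schwarz, $|J|^2\le\|\Sigma\|_{\rm op}\overline{|\tilde w|^2}$. Hence (3) gives
$$\|J\|^2\le\kappa\,C\,\Gamma(w). \tag{7}$$
Averaging $\mathcal Gw$ over $i$ and using balance gives $\overline{\mathcal Gw}=\mathcal L\bar w-\operatorname{div}_rJ+r\cdot J$. So, for test functions $w(z,i)$ and $u(z)$,
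$$\langle\mathcal Gw,u\rangle=\langle\mathcal L\bar w,u\rangle+\langle J,\nabla_ru\rangle. \tag{8}$$

### B.1 Proof of the inequalities in Theorem 3

**Lemma 2.** *Let $s=\alpha+\imath\omega$ with $\alpha>0$, and let $\phi\in L^2(\rho)$ be complex. Put*
$$Q=\langle\phi,(s-\mathcal G)^{-1}\phi\rangle,\qquad Q_0=\langle\phi,(s-\mathcal L)^{-1}\phi\rangle .$$
*Then $Q_0/(1+\kappa)\le Q\le(1+\kappa)Q_0$.*

*Proof.* Write $(a,b)_\alpha=\alpha\langle a,b\rangle+C\langle\nabla_ra,\nabla_rb\rangle$. Both $\mathcal H$ and multiplication by $\imath\omega$ are antisymmetric. For test functions, (5) and (8) therefore give
$$\langle(s-\mathcal G)w,w\rangle\ge(\bar w,\bar w)_\alpha+\Gamma(w), \tag{9}$$
$$\langle(s-\mathcal G)w,\bar w\rangle=(\bar w,\bar w)_\alpha-\langle J,\nabla_r\bar w\rangle, \tag{10}$$
$$\langle(s-\mathcal G)w,u\rangle+\langle w,(s-\mathcal L)u\rangle=2(\bar w,u)_\alpha-\langle J,\nabla_ru\rangle. \tag{11}$$
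By (5) and (7), every term is continuous in the graph norms of $\mathcal G$ and $\mathcal L$. By Lemma 1, the three relations hold for $w=(s-\mathcal G)^{-1}\phi$ and $u=(s-\mathcal L)^{-1}\phi$.

For these functions $Q_0=(u,u)_\alpha$. Set
$$x=(\bar w,\bar w)_\alpha^{1/2},\qquad j=\|J\|/\sqrt C,\qquad a=-\langle J,\nabla_r\bar w\rangle .$$
Since $\phi$ does not depend on $i$, the left sides of (9) and (10) both equal $Q$. So $Q=x^2+a$ and $a\ge\Gamma(w)\ge j^2/\kappa$. Cauchy–Schwarz gives $a\le jx$, hence $x\ge j/\kappa$. It follows that
$$Q\ge j^2(1+\kappa)/\kappa^2. \tag{12}$$

Relation (11) reads
$$Q_0+Q=\big\langle2\sqrt\alpha\,\bar w,\sqrt\alpha\,u\big\rangle+\big\langle2\sqrt C\,\nabla_r\bar w-J/\sqrt C,\ \sqrt C\,\nabla_ru\big\rangle .$$
By Cauchy–Schwarz,
$$(Q_0+Q)^2\le Q_0\,(4x^2+4a+j^2)=Q_0\,(4Q+j^2).$$
With (12), we obtain
$$(Q-Q_0)^2\le j^2Q_0\le\frac{\kappa^2}{1+\kappa}\,QQ_0 .$$
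This rearranges to $\big(Q-(1+\kappa)Q_0\big)\big(Q-Q_0/(1+\kappa)\big)\le0$. ∎

To deduce the theorem, center the real functions $\phi_k$ and extend the stationary process to all real times. The functions $c_{kl}(t)=\mathbb E[\phi_k(z_t)\phi_l(z_0)]$ are bounded and continuous. For $\phi=\sum_ke^{\imath\omega t_k}\phi_k$,
$$2Q=\sum_{k,l}\int_{\mathbb R}e^{-\alpha|t|}\,e^{\imath\omega(t_k-t_l-t)}\,c_{kl}(t)\,dt .$$
Integrate over $\omega$ against the positive weight $e^{-\epsilon\omega^2}/(2\pi)$. Let $\epsilon\to0$ and then $\alpha\to0$. The limit is
$$\sum_{k,l}c_{kl}(t_k-t_l)=\operatorname{Var}\sum_k\phi_k(z_{t_k}).$$
The same operations turn $2Q_0$ into the full-batch variance, and they preserve the inequalities of Lemma 2. ∎

### B.2 Proof of Theorem 4

We use Theorem 1.3 of Wei (2021). It states that if $\mathcal A$ generates a contraction semigroup on a Hilbert space, and $\|w\|\le T\|(\imath\omega-\mathcal A)w\|$ for all real $\omega$ and all $w$ in its domain, then $\|e^{t\mathcal A}\|\le e^{\pi/2-t/T}$.

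Let $w$ be a mean-zero function in the domain of $\mathcal G$, and put $g=(\imath\omega-\mathcal G)w$. By (5),
$$\Gamma(w)\le\|g\|\,\|w\|,\qquad \|\tilde w\|^2\le\eta\,\Gamma(w).$$

On test functions, the adjoint $\mathcal L^*$ is the conjugate of $\mathcal L$ by the flip $r\mapsto-r$. The closure of this conjugate generates a contraction semigroup, so it equals $\mathcal L^*$. Thus test functions are a core for $\mathcal L^*$ as well.

Let $u=\int_0^\infty e^{\imath\omega t}e^{t\mathcal L^*}\bar w\,dt$, which solves $(-\imath\omega-\mathcal L^*)u=\bar w$. Then
$$\|u\|\le T_0\|\bar w\|,\qquad C\|\nabla_ru\|^2=\langle\bar w,u\rangle\le T_0\|\bar w\|^2 .$$
In (8), move $\mathcal L$ onto $u$ and extend by density. This gives $\|\bar w\|^2=\langle g,u\rangle+\langle J,\nabla_ru\rangle$. By (7),
$$\|\bar w\|\le T_0\|g\|+\sqrt{\kappa T_0\,\Gamma(w)} .$$
Since $\|w\|^2=\|\bar w\|^2+\|\tilde w\|^2$,
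$$\|w\|\le T_0\|g\|+\sqrt{(\kappa T_0+\eta)\|g\|\|w\|}\le T_0\|g\|+\tfrac12(\kappa T_0+\eta)\|g\|+\tfrac12\|w\| .$$
Hence $\|w\|\le T\|g\|$, and Wei's theorem applies on the mean-zero subspace. ∎

## C DERIVATIONS FOR SECTION 5

We follow the Poisson equation method of Mattingly et al. (2010), with correctors that depend on the batch. All bounds are uniform in $i$, so the argument applies unchanged to an arbitrary distribution of batches.

### C.1 Technical assumptions

**Assumption 2.** There are $R_1,R_2>0$ with $\theta\cdot\nabla U\ge R_1|\theta|^2-R_2$.

**Assumption 3.** Let $\Phi_i^t$ be the flow of $b_i=(r,-\nabla V_i)$. There are $c$ and $\ell$ such that, for $0\le t\le1$,
$$|\psi_i(z;t)-z-tb_i(z)|\le ct^2(1+|z|),\qquad |\psi_i(z;t)-\Phi_i^t(z)|\le ct^{p+1}(1+|z|)^\ell .$$

Let $\mathcal S$ be the class of functions $v(z,i)$ that are smooth in $z$ and that, with all their derivatives, grow at most polynomially, uniformly in $i$.

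Put $W_0=H+\delta\,\theta\cdot r+c_0$, with $\delta>0$ small and $c_0$ large. Under Assumptions 1 and 2, $W_0$ is comparable to $1+|z|^2$. Moreover,
$$\mathcal LW_0=Cd-(C-\delta)|r|^2-\delta\,\theta\cdot\nabla U-\delta C\,\theta\cdot r\le-a_0W_0+a_0'$$
for some $a_0,a_0'>0$.

With this Lyapunov function, Theorem 3.1 of Talay (2002) applies. For $g(z)\in\mathcal S$ with $\rho(g)=0$, it bounds $e^{t\mathcal L}g$ and each of its derivatives by a polynomial in $z$ times a decaying exponential in $t$. Hence $\mathcal Lu=g$ has a solution $u\in\mathcal S$.

Write $P=OSR$ for the transition operator, where $O$, $S$ and $R$ correspond to steps 1, 2 and 3. In particular,
$$Sv=v-\big(\tfrac12-[\eta\,r\cdot\nabla V_i]\big)\tilde v. \tag{13}$$

### C.2 Moment bounds

**Lemma 3.** *For each integer $k\ge1$ there are $\eta_0$ and $c$ such that $\sup_n\mathbb E|z_n|^{2k}\le c(1+|z_0|^{2k})$ for all $\eta\le\eta_0$.*

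*Proof.* Let $W=W_0^k$. Its derivatives of order $l$ are $\mathcal O((1+|z|)^{2k-l})$ for $l\le2$, and $\mathcal LW\le-aW+a'$ for some $a,a'>0$.

Put $y=-f_i\cdot\nabla_rW$, so that $\mathcal H_iW=\mathcal HW+y$ and $\bar y=0$. Both $y$ and $\mathcal HW$ are $\mathcal O(W)$, and their gradients are $\mathcal O((1+|z|)^{2k-1})$.

Taylor's formula and Assumption 3 give
$$RW=W+\eta(\mathcal HW+y)+\mathcal O(\eta^2W),\qquad Ry=y+\mathcal O(\eta W).$$
By (13), $S$ fixes functions of $z$ alone, and $Sy=\frac12y+\mathcal O(\sqrt\eta\,W)$. Since $\mathcal D^2W=\mathcal O(W)$, we have $OW=W+\eta\mathcal DW+\mathcal O(\eta^2W)$. The operator $O$ changes $y$ and $\mathcal HW$ by $\mathcal O(\sqrt\eta\,W)$. Combining these estimates,
$$PW=W+\eta\big(\mathcal LW+\tfrac12y\big)+\mathcal O(\eta^{3/2}W),\qquad Py=\tfrac12y+\mathcal O(\sqrt\eta\,W).$$

Hence $\widehat W=W+\eta y$ satisfies $P\widehat W=\widehat W+\eta\mathcal LW+\mathcal O(\eta^{3/2}W)$. For small $\eta$ we have $W/2\le\widehat W\le2W$, and therefore
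$$P\widehat W\le(1-a\eta/4)\widehat W+a'\eta .$$
Iterating this inequality proves the lemma. ∎

### C.3 Proof of Theorem 5

Here $\mathcal O(\eta^k)$ denotes a function bounded by $\eta^k$ times a polynomial in $|z|$. Each of $O$, $S$ and $R$ preserves such bounds.

**Expansion of one iteration.** Let $v\in\mathcal S$. For $k\le p$ we have $\mathbb E\tau^k=k!\,\eta^k+\mathcal O(\eta^{p+1})$. So Assumption 3 and Taylor's formula give
$$Rv=\sum_{k\le p}\eta^k\mathcal H_i^kv+\mathcal O(\eta^{p+1}),\qquad Ov=\sum_{k\le p}\frac{\eta^k}{k!}\mathcal D^kv+\mathcal O(\eta^{p+1}).$$
The projection satisfies $|x-[x]|\le|x|^{2p+1}\eta^{-p}$. Hence
$$Sv=S_0v+\eta S_1v+\mathcal O(\eta^{p+1}),\qquad S_0v=v-\tfrac12\tilde v,\qquad S_1v=(r\cdot\nabla V_i)\,\tilde v .$$
It follows that $Pv=\sum_{k\le p}\eta^kP_kv+\mathcal O(\eta^{p+1})$. The operators $P_k$ preserve $\mathcal S$ and are the coefficients of the formal series
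$$e^{\eta\mathcal D}\,(S_0+\eta S_1)\,(1-\eta\mathcal H_i)^{-1}.$$

They have three properties:

- (a) $P_0v=v-\frac12\tilde v$.
- (b) $\overline{P_1u}=\mathcal Lu$ when $u$ depends on $z$ alone.
- (c) $\mu(P_kv)=0$ for every $k\ge1$.

The first two follow from $P_0=S_0$ and $P_1=\mathcal DS_0+S_1+S_0\mathcal H_i$. For (c), note that $\mu(\mathcal Dv)=0$ and that (4) extends to $\mathcal S$. Thus $\mu(S_1v)=\mu((r\cdot f_i)v)=-\mu(\mathcal H_iv)$, which gives
$$\mu\big((S_0+\eta S_1)v\big)=\mu\big((1-\eta\mathcal H_i)v\big).$$
This cancels the last factor of the series to all orders.

**The Poisson equation.** Let $\phi_0=\phi-\rho(\phi)$. We construct $v_0,\dots,v_p\in\mathcal S$ with $\tilde v_0=0$ and
$$-\tfrac12\tilde v_k+\sum_{j=1}^kP_jv_{k-j}=\delta_{k1}\phi_0,\qquad k=1,\dots,p. \tag{14}$$
Suppose that $v_0,\dots,v_{k-2}$ and $\tilde v_{k-1}$ are known. Put
$$g_k=\delta_{k1}\phi_0-P_1\tilde v_{k-1}-\sum_{j=2}^kP_jv_{k-j}.$$
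By (c), $\rho(\bar g_k)=0$, so we can solve $\mathcal L\bar v_{k-1}=\bar g_k$ in $\mathcal S$. By (b), the function $P_1\bar v_{k-1}-g_k$ has zero batch average. We define $\tilde v_k$ to be twice this function, which gives (14). At the end we set $\bar v_p=0$.

By (a) and (14), the function $v=\sum_k\eta^kv_k$ satisfies
$$Pv-v=\eta\phi_0+e,\qquad e=\mathcal O(\eta^{p+1}).$$

**Conclusion.** Let $x_k=(z_k,i_k)$ be the chain, and let $M_{k+1}=v(x_{k+1})-Pv(x_k)$. Then
$$n\eta\big(\hat\phi_n-\rho(\phi)\big)=v(x_n)-v(x_0)-\sum_{k<n}M_{k+1}-\sum_{k<n}e(x_k).$$
By Lemma 3, $v(x_k)$ is bounded in $L^2$, and $e(x_k)$ has $L^2$ norm at most $c\eta^{p+1}$. The $M_k$ are martingale differences, so taking expectations gives the bound on the bias.

Next, $v=v_0(z)+\mathcal O(\eta)$. Given $x_k$, the increment $z_{k+1}-z_k$ has $L^q$ norm at most $c_q\sqrt\eta\,(1+|z_k|)$ for every $q<\infty$. Therefore
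$$\mathbb EM_{k+1}^2\le\mathbb E\big(v(x_{k+1})-v(x_k)\big)^2\le c\eta .$$
The mean square error is thus at most $c\big((n\eta)^{-2}+(n\eta)^{-1}+\eta^{2p}\big)$. Since $n\eta\ge1$, the second bound follows. ∎

## D TOY EXAMPLE AND SHARPNESS

After centering and rescaling, the example of Franzese et al. (2021) has $d=1$ and $V_{1,2}=(\theta\pm g)^2/2$, with $g>0$. The posterior is $\mathcal N(0,1)$ and the noise is $f=\pm g$. Let $\kappa=\eta g^2/C$.

**Constant rate.** For $h_i=1/\eta$, the stationary equations for the moments of $f\theta$, $fr$, $\theta^2$, $\theta r$ and $r^2$ form a closed linear system. Solving it gives
$$\mathbb E\theta^2=1+\kappa\,\frac{1+C\eta}{1+C\eta+\eta^2}.$$

**Balanced rate.** Take $h_i=\eta^{-1}+g|r|-rf_i$, which satisfies (3). We fix $C$ and $\kappa$ and let $\eta\to0$. Put $C'=(1+\kappa)C$.

For $\phi\in L^2(\mu)$, define
$$\|\phi\|_*^2=\limsup_{\alpha\to0}\,\langle\phi,(\alpha-\mathcal G)^{-1}\phi\rangle=\limsup_{\alpha\to0}\,\alpha\,\mathbb E\Big(\int_0^\infty e^{-\alpha t}\phi(z_t,I_t)\,dt\Big)^2 .$$
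The second expression shows that $\|\cdot\|_*$ satisfies the triangle inequality. The integral is an $L^2$ limit of finite sums. So, for centered $\phi(z)$, a better constant in Theorem 3 would also apply to $\|\phi\|_*^2$.

We use two facts about this seminorm.

- For $u$ in the domain of $\mathcal G$, we have $\|\mathcal Gu\|_*^2=\langle-\mathcal Gu,u\rangle$. Indeed, $(\alpha-\mathcal G)^{-1}\mathcal Gu\to\mu(u)-u$ by the mean ergodic theorem.
- If $\bar e=0$, then $\|e\|_*^2\le\eta\|e\|^2$. Indeed, for $w=(\alpha-\mathcal G)^{-1}e$, (5) gives $\langle e,w\rangle=\langle e,\tilde w\rangle\le\|e\|\sqrt{\eta\langle e,w\rangle}$.

Consider the polynomials
$$u_1=r+C'\theta-\eta f,\qquad u_2=\tfrac12(\theta^2+r^2)-\eta fr .$$
They lie in the domain, because $\chi_nu_k\to u_k$ in graph norm. Direct computation gives
$$\mathcal Gu_1=-\theta+\eta g|r|f,\qquad \mathcal Gu_2=C'(1-r^2)+\eta f\,(\theta+Cr+g|r|r).$$
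The terms containing $f$ have zero batch average. They are bounded in $L^2$, because $\eta g^2$ is fixed, so their seminorms tend to zero. By (5), $\langle-\mathcal Gu_k,u_k\rangle\to C+\kappa C=C'$ for $k=1,2$. Hence
$$\|\theta\|_*^2\to C',\qquad \|1-r^2\|_*^2\to1/C' .$$

The same computation with $g=0$ gives the full-batch values $C$ and $1/C$. The two ratios tend to $1+\kappa$ and $1/(1+\kappa)$, so both constants in Theorem 3 are sharp. ∎
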